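# Fast-Forwarding Linear Bandits: On Rich Action Sets, Regret Is Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee et al. (2023) showed that on a curved action set, a linear bandit algorithm with low regret cannot avoid collecting information about the parameter. We show that on such sets regret minimization and pure exploration are the same problem. Our main result is that every bandit algorithm can be fast-forwarded. If its expected regret over $n$ rounds is $R$, then its entire $n$-round history can be sampled, with negligible error in total variation, from $O(R+\log n)$ pulls in expectation. The history and the regret refer to the parameter multiplied by a random scalar near one, which leaves the optimal arm unchanged. The constants do not depend on the dimension, and no structure is assumed of the algorithm or the parameter. Consequently, every algorithm is matched up to a constant factor, on all instances at once, by an explore-then-commit algorithm. We give two applications. First, minimax and Bayes regret under arbitrary structure reduce to sequential estimation. Second, we give a necessary and sufficient condition, up to logarithmic factors, for model selection on the sphere.

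## 1 INTRODUCTION

An experimenter facing a bandit may want to earn reward while learning, or may only want to learn. The first goal is measured by cumulative regret, and the second by the number of pulls needed for a given accuracy. With finitely many arms the goals conflict (Bubeck et al., 2011), and each has its own algorithms and lower bounds.

Banerjee et al. (2023) observed that curvature softens this conflict. If the action set is locally an ellipsoid, regret $O(\sqrt n)$ forces the smallest eigenvalue of the expected design matrix to be $\Omega(\sqrt n)$. This raises a broader question: exactly how much inference is a low-regret algorithm worth? An eigenvalue bound cannot settle it. Such a bound goes in only one direction, and it is blind to structure. An algorithm that exploits sparsity or a prior has low regret precisely because it spends little on most directions.

We show that a run with regret $R$ is worth about $R$ freely chosen pulls. Given any algorithm as a black box, we reproduce its whole history from that many pulls. Any estimate or test computed from the history is therefore available long before round $n$. In particular, $O(R+\log n)$ pulls yield an arm whose expected suboptimality is $O(R/n)$. Conversely, such a procedure gives regret $O(R+\log n)$ by committing to its output.

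We then give two applications. The first identifies minimax and Bayes regret with the cost of an estimation problem, for any set or law of parameter directions. The second determines when one algorithm can attain the rates of many models at once. The only obstruction turns out to be a design-matrix constraint of the kind found by Banerjee et al.

**Related work.** Lattimore and Szepesvári (2017) study forced exploration with finitely many arms. On the ball, Fan et al. (2025) describe the design matrix of LinUCB. Güçlü et al. (2026) derive regret bounds on the sphere from eigenvalue growth and concentration of the actions. Ma et al. (2026) determine tradeoffs between regret and the length of confidence intervals. These results concern particular algorithms or inferential targets. For model selection, corralling and balancing (Agarwal et al., 2017; Pacchiano et al., 2020) lose polynomial factors in general, and some loss can be unavoidable (Lattimore, 2015; Zhu and Nowak, 2022).

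Our proofs borrow several ideas. Rejection sampling of a transcript in blocks comes from interactive compression (Barak et al., 2010). Ben-David and Blais (2020) trade many weak queries to a bit for a few strong ones. Poisson acceptance rules come from exact simulation of diffusions (Beskos and Roberts, 2005). We use the Bernoulli factories of Nacu and Peres (2005), which Lee and Wadhwa (2026) also use to turn Gaussian linear queries into coins for a rejection sampler. Estimating a norm along random directions appears in Maiti et al. (2026) and in arXiv:2612.11476.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|v\|_V^2=v^\top Vv$. A bar denotes a running average, as in $\bar A_t=\frac1t\sum_{s\le t}A_s$. The letter $C$ denotes constants that depend only on the number $\kappa$ below.

**Problem setting.** Fix $\kappa\ge1$ and a horizon $n\ge2$. The action set $\mathcal X\subset\mathbb R^d$ is compact and satisfies
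$$\kappa^{-1}\mathbb B\subseteq\operatorname{conv}(\mathcal X\cup-\mathcal X)\subseteq\mathbb B. \tag{1}$$
Pulling $A_t\in\mathcal X$ returns $Y_t=\langle A_t,\theta\rangle+\eta_t$, with independent standard Gaussian noise. Let $h(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle$ and
$$\Theta=\{\theta:\ \|\theta\|\le\kappa,\ h(\theta)\ge1/\kappa\}.$$
Fix an optimal arm $x^*$, the same for all positive multiples of $\theta$, and put $\Delta_\theta(x)=\langle x^*-x,\theta\rangle$.

A *policy* $\pi$ draws each $A_t$ from a kernel given the history $H_{t-1}=(A_s,Y_s)_{s<t}$. The law of $H_n$ is $P^\pi_\theta$. The regret and the *spread* of $\pi$ are
$$R_n(\theta)=\mathbb E_\theta\sum_{t\le n}\Delta_\theta(A_t),\qquad D_n(\theta)=\mathbb E_\theta\sum_{t\le n}\|A_t-x^*\|^2 .$$
A *sampler* pulls arms adaptively, stops after a random number $N$ of pulls, and produces an output. It may randomize, and it does not know $\theta$. If its output is an arm $\hat x$, its *cost* is
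$$\mathcal C_n(\theta)=\mathbb E_\theta[N+n\Delta_\theta(\hat x)].$$

## 2 MAIN RESULT

We need curvature only at the optimal arm.

**Definition 2.1 (Curvature).** The curvature $\gamma(\theta)$ is the supremum of all $\gamma\ge0$ such that $\Delta_\theta(x)\ge\gamma\|x-x^*\|^2$ for every $x\in\mathcal X$.

**Examples of curved action spaces.** On the unit sphere, $\Delta_\theta(x)=\frac{\|\theta\|}2\|x-\theta/\|\theta\|\|^2$. So $\gamma(\theta)=\|\theta\|/2$, and the cost charges for pulls and for mean squared error in the direction of $\theta$. The unit ball has the same curvature. A second-order Taylor expansion gives $\gamma(\theta)>0$ on the Locally Constant Hessian and Locally Convex surfaces of Banerjee et al., when they are compact and the optimal arm is unique.

**Theorem 2.2 (Fast-forwarding).** *Let $0<\tau\le1/2$. There is a probability law $\mu$ on $[1-\tau,1+\tau]$, depending only on $n,\tau,\kappa$, with the following property. For every policy $\pi$ there is a sampler that, for every $\theta\in\Theta$:*

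*(i) outputs an $n$-round history whose law is within $n^{-2}$, in total variation, of $\int P^\pi_{\rho\theta}\,\mu(d\rho)$;*

*(ii) satisfies*
$$\mathbb E_\theta N\le C\Big(\int D_n(\rho\theta)\,\mu(d\rho)+\frac{\log n}{\tau^2}\Big).$$

*The sampler uses only the signs of the rewards it receives.*

Curvature bounds spread by regret. Write
$$\bar R_n(\theta)=\int R_n(\rho\theta)\,\mu(d\rho)\le\sup_{|\rho-1|\le\tau}R_n(\rho\theta).$$

**Theorem 2.3 (Regret is sample complexity).**

*(a) For every policy there is a sampler such that, for all $\theta\in\Theta$ with $\gamma(\theta)>0$,*
$$\mathbb E_\theta N\le C\Big(\frac{\bar R_n(\theta)}{\gamma(\theta)}+\frac{\log n}{\tau^2}\Big),\qquad \mathbb E_\theta\Delta_\theta(\hat x)\le\frac{2\bar R_n(\theta)}n+\frac{2\kappa}{n^2}.$$

*(b) For every sampler, the policy that runs it and then commits to $\hat x$ has regret at most $2\kappa\,\mathcal C_n(\theta)$ for all $\theta\in\Theta$.*

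Thus every policy has an explore-then-commit counterpart whose regret is at most $C(\bar R_n(\theta)+\tau^{-2}\log n)$, simultaneously at all $\theta\in\Theta$ with $\gamma(\theta)\ge1/\kappa$. The expected number of feedback bits it reads obeys the same bound.

**Remark 2.4.** Theorem 2.2 needs the multiplier $\rho$. A policy that always plays $x^*$ has no spread, yet its history reveals $h(\theta)$ to accuracy $n^{-1/2}$, which takes order $n$ pulls. The theorem says that this one number is the only obstacle. One may take $\tau$ constant, or $\tau=n^{-1/4}\sqrt{\log n}$ at an additive cost of $O(\sqrt n)$.

**Comparison with Bubeck et al. (2011).** Recommending a random past arm gives suboptimality $R_n/n$ after $n$ pulls. Theorem 2.3 gives the same accuracy after about $R_n$ pulls. On the sphere, regret $d\sqrt n$ classically converts into error $d/\sqrt N$ after $N$ pulls. Our conversion gives $d^2/N$, the rate of least squares under a balanced design. We know of no earlier black-box conversion that uses $o(n)$ pulls.

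**Comparison with known optimality of explore-then-commit.** Rusmevichientong and Tsitsiklis (2010) and Zhang et al. (2025) show that separating exploration from exploitation attains the rate $d\sqrt n$ on spheres and ellipsoids. They do so by computing that rate for an unstructured parameter. Theorem 2.3 applies to every algorithm, including those built for problems whose optimal rate is unknown.

**Dependence on dimension.** The constants depend only on $\kappa$. On the sphere with $1/2\le\|\theta\|\le2$ they are universal.

### 2.1 Key Technique: Overview

The full proof is in Appendix A. It has three parts.

*Weak measurements can be compressed.* Consider adaptive measurements $\langle a_t,w\rangle+\eta_t$ with small vectors $a_t$. Cut the transcript into blocks of about unit energy $\sum\|a_t\|^2$. Propose each block as if $w=0$, and accept it with probability proportional to its likelihood ratio. The log-likelihood ratio is a linear form plus a quadratic form in $w$, so a constant expected number of pulls decides acceptance exactly. The total number of pulls is proportional to the energy, however many measurements there are.

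*Rescaling makes the measurements weak.* Bandit actions are not small, but they cluster. Choose an *anchor* $z$ near the cluster and a number $\alpha$, and simulate the parameter $\alpha w$ with $w=\theta/\langle z,\theta\rangle$. This is a multiple of $\theta$, and
$$\langle A_t,\alpha w\rangle=\alpha+\langle\alpha(A_t-z),w\rangle. \tag{2}$$
The first term is known, and the second is a weak measurement.

*The anchor can be moved.* As the policy learns, the anchor must follow it. The mean reward at a new anchor is unknown and expensive to measure. Instead, we treat the multiplier $\rho$ as a Gaussian latent variable and redraw it given the simulated history. This preserves the law of the history. We carry out the draw in terms of the mean reward at the new anchor, which is then known exactly.

> **Algorithm 1: Fast-forward**
>
> 1. Put $m=\lceil C_1\tau^{-2}\log n\rceil$. Draw $\alpha\sim\mathcal N(1,1/m)$. Set $z=0$ and let $w$ stand for $\theta$.
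> 2. For $T=m,2m,4m,\dots$:
>    - Extend the history to round $\min(T,n)$ under the parameter $\alpha w$ (Lemma A.2). If $T\ge n$, output it and stop.
>    - If $1/(4\kappa)\le\bar Y_T\le2\kappa$, set $z=\bar A_T$ and let $w$ stand for $\theta/\langle z,\theta\rangle$. Redraw $\alpha$ from the law of $\rho\langle z,\theta\rangle$ given $H_T$ (Lemma A.3).

## 3 MORE GENERAL ACTION SPACES

### 3.1 Arbitrary Compact Sets

The sampler does not need to know the curvature, and the curvature is rarely zero.

**Proposition 3.1.** *For every compact $\mathcal X$, we have $\gamma(\theta)>0$ for Lebesgue-almost every $\theta$.*

So Theorem 2.3 applies to every set satisfying (1), at almost every $\theta\in\Theta$, with an instance-dependent factor $1/\gamma(\theta)$. For two orthonormal arms with gap $\Delta$, this factor is $2/\Delta$. That is the familiar ratio between sample complexity and regret.

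### 3.2 Flatter Action Spaces

**Proposition 3.2.** *Let $q\ge2$ and $q'=q/(q-1)$.*

*(a) If $\theta\in\Theta$ and $\Delta_\theta(x)\ge\gamma\|x-x^*\|^q$ on $\mathcal X$, the sampler of Theorem 2.3(a) has the same accuracy and satisfies*
$$\mathbb E_\theta N\le C\big(n^{1-2/q}(\bar R_n(\theta)/\gamma)^{2/q}+\tau^{-2}\log n\big).$$

*(b) Let $\mathcal X$ be the planar $\ell_q$ ball and $0<\delta\le1$. Any sampler with expected suboptimality at most $\delta^{q'}/24$ at both $(1,\delta)$ and $(1,-\delta)$ has $\mathbb E_{(1,\delta)}N\ge1/(3\delta^2)$.*

For regret of order $\sqrt n$ and accuracy of order $n^{-1/2}$, both parts give $n^{1-1/q}$ pulls. So the exponent in (a) is sharp, and regret and sample complexity separate polynomially when $q>2$.

## 4 APPLICATIONS

### 4.1 Minimax and Bayes Regret Under Arbitrary Structure

For a parameter set $\mathcal T$, let $\mathfrak R_n(\mathcal T)$ be the minimax regret and $\mathfrak C_n(\mathcal T)$ the minimax cost of a sampler. For a prior $\nu$, let $\mathfrak R_n(\nu)$ and $\mathfrak C_n(\nu)$ be the optimal Bayes values. Put $\mathcal T^\tau=\{\rho\theta:\theta\in\mathcal T,\ |\rho-1|\le\tau\}$.

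**Corollary 4.1.** *Let $\mathcal T\subseteq\Theta$ be any set on which $\gamma\ge1/\kappa$. Then*
$$\frac{\mathfrak R_n(\mathcal T)}{2\kappa}\le\mathfrak C_n(\mathcal T)\le C\big(\mathfrak R_n(\mathcal T^\tau)+\tau^{-2}\log n\big).$$
*Suppose also that a prior $\nu$ on $\mathcal T$ satisfies*
$$\nu\{\theta:\rho\theta\in E\}\le4\nu(E)+1/n\quad\text{for all Borel }E\text{ and }|\rho-1|\le\tau. \tag{3}$$
*Then*
$$\frac{\mathfrak R_n(\nu)}{2\kappa}\le\mathfrak C_n(\nu)\le C\big(\mathfrak R_n(\nu)+\tau^{-2}\log n\big).$$

Condition (3) puts no restriction on the law of the direction. On the sphere, take $\theta=ru$, where the unit vector $u$ has any law. Let $r$ be independent, with density proportional to $\exp(-1/((r-1)(2-r)))$ on $(1,2)$. Then (3) holds with $\tau\asymp\log^{-2}n$ (Appendix B). For every such prior, explore-then-commit is Bayes optimal up to a universal factor and an additive $O(\log^5n)$.

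### 4.2 Model Selection in Linear Bandits

Let $\mathcal X$ be the unit sphere, $\Omega=\{1/2\le\|\theta\|\le2\}$ and $u_\theta=\theta/\|\theta\|$. A *target* is a 1-Lipschitz function $\varepsilon:\mathbb R^d\to[n^{-1/4},\infty)$ with $\varepsilon\ge1/4$ outside $\Omega$. We ask whether one policy can have regret of order $n\varepsilon(\theta)^2$ throughout $\Omega$.

For example, take any models $\mathcal T_i\subseteq\{3/4\le\|\theta\|\le7/4\}$ and desired regrets $B_i\ge\sqrt n$. The target
$$\varepsilon(\theta)=\inf_i\big\{\sqrt{B_i/n}+\operatorname{dist}(\theta,\mathcal T_i)\big\}$$
asks for the oracle inequality $R_n(\theta)\lesssim\inf_i\{B_i+n\operatorname{dist}(\theta,\mathcal T_i)^2\}$. The models need not be nested, linear or convex.

For $K\ge1$, consider three conditions.

- **Adaptation, $\mathrm A(K)$.** Some policy has $R_n(\theta)\le Kn\varepsilon(\theta)^2$ for all $\theta\in\Omega$.
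- **Known complexity, $\mathrm M(K)$.** For each $\epsilon>0$, some policy has $R_n(\theta)\le Kn\epsilon^2$ for all $\theta\in\Omega$ with $\varepsilon(\theta)\le\epsilon$.
- **Design, $\mathrm D(K)$.** For each $\theta\in\Omega$ there is $V\succeq0$ with $\operatorname{tr}V\le Kn\varepsilon(\theta)^2$ such that
$$\|\theta'-\theta\|_V\ge1\quad\text{whenever }\theta'\in\Omega\text{ and }\|u_{\theta'}-u_\theta\|\ge K(\varepsilon(\theta)+\varepsilon(\theta')).$$

**Theorem 4.2.** *For every target and every dimension, $\mathrm A(K)$ implies $\mathrm M(K)$ and $\mathrm D(17K)$. Conversely, $\mathrm M(K)$ and $\mathrm D(K)$ together imply $\mathrm A(CK^3\log^2n)$, with $C$ universal.*

The algorithm tries complexity levels in increasing order. At each level it fast-forwards that level's policy and tests the resulting estimate along Gaussian directions shaped by $V$. Fast-forwarding is what makes a wrong level cheap to try.

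**Comparison with prior work.** Condition $\mathrm D$ involves no algorithm. It is a semidefinite program with one constraint per rival parameter. If the rivals are $\theta+\delta_ie_i$ with orthonormal $e_i$, the smallest feasible trace is $\sum_i\delta_i^{-2}$. This has the form of Lattimore's (2015) Pareto frontier for finitely many arms. The proof of necessity follows the change of measure of Banerjee et al. Sufficiency shows that such pairwise constraints are the only ones. Cai and Low (2005) prove a result in a similar spirit for estimating linear functionals.

## 5 CONCLUSION

On curved action sets, any bandit run can be reproduced from a number of pulls proportional to its regret, after a small random rescaling of the parameter. Regret minimization therefore reduces to sequential estimation, whatever the structure of the problem. Our proof uses Gaussian noise, linear rewards and an optimal reward bounded away from zero. It does not address running time. We leave open whether fast-forwarding extends to nonlinear rewards, and how far the logarithms in Theorem 4.2 can be reduced.

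## A FAST-FORWARDING (PROOFS OF THEOREMS 2.2 AND 2.3)

Fix $\theta\in\Theta$ and put $c_0=1/(12\kappa)$. Sections A.1–A.3 build three subroutines, and Section A.4 combines them.

### A.1 Coins

A *coin for* $\beta\in[-1,1]$ is a $\pm1$ random variable with mean $\beta$. A number $\beta$ is *accessible* if the sampler can produce fresh independent coins for $\beta/M$, each using at most $M$ pulls in expectation. Here $M$ is a known constant depending only on $\kappa$. A vector $w$ is accessible if the numbers $\langle v,w\rangle$, $v\in\mathbb B$, are accessible with a common $M$.

**Lemma A.1.**

*(a) Known numbers bounded by $C$ are accessible. So are the sum and product of two accessible numbers, and any known convex combination of numbers accessible with a common $M$.*

*(b) Let $\beta$ be accessible and lie in a compact interval $I$, and let $g$ be real analytic on $I$, where $I$ and $g$ depend only on $\kappa$. Then $g(\beta)$ is accessible. If $I\subset(0,1)$, a $\mathrm{Ber}(\beta)$ variable costs at most $C$ pulls in expectation.*

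*(c) The vector $\theta$ is accessible. So is $\theta^\top J\theta$ for known $J\succeq0$ with $\operatorname{tr}J\le1$. So is $\theta/\langle z,\theta\rangle$ for known $z\in\mathbb B$ with $\langle z,\theta\rangle\ge c_0$.*

*Proof.* (a) Multiplying independent coins multiplies their means, and choosing among coins at random averages their means. Mixing with a fair coin enlarges $M$.

(b) Enlarge $M$ so that $I\subset(-M,M)$. A coin for $\beta/M$ shows $+1$ with probability $p=(1+\beta/M)/2$. Apply Lemma D.1 to $f(p)=\frac12+g(M(2p-1))/M'$ with $M'$ large. For the last claim, use $f(p)=M(2p-1)$.

(c) A pull of $x$ gives a positive reward with probability $\Phi(\langle x,\theta\rangle)$, where $\Phi$ is the Gaussian distribution function. Apply Lemma D.1 to $f(p)=\frac12+\Phi^{-1}(p)/(4\kappa)$ on $[\Phi(-\kappa),\Phi(\kappa)]$. This gives a coin for $\langle x,\theta\rangle/(2\kappa)$. By (1), for $v\in\mathbb B$ the vector $v/\kappa$ is a finite convex combination of points of $\pm\mathcal X$. Hence $\theta$ is accessible. The other claims follow from (a) after diagonalizing $J$, and from (a) and (b) with $g(\beta)=1/\beta$ on $[c_0,\kappa]$. ∎

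We only compose these operations to bounded depth, so all constants depend on $\kappa$ alone.

### A.2 Compressing Weak Measurements

**Lemma A.2.** *Let $w$ be accessible. Consider any randomized rule that adaptively chooses bounded vectors $a_1,\dots,a_T$ and observes $y_t=\langle a_t,w\rangle+\eta_t$. Its transcript can be sampled exactly using at most $C(1+\mathbb E\sum_t\|a_t\|^2)$ pulls in expectation.*

*Proof.* Replace $(w,a_t)$ by $(w/M,Ma_t)$. Then $\|w\|\le1$, and we have coins for $\langle v,w\rangle$ for all $v\in\mathbb B$. It suffices to count coins. Draw the rule's random seed first and condition on it.

Embed the transcript in a continuous path $y(s)$, $0\le s\le T$, with $y_t=y(t)-y(t-1)$. Put $a(s)=a_t$ on $(t-1,t]$. Let $P_w$ be the law under which $dy=\langle a(s),w\rangle ds+dB$ for a Brownian motion $B$. Define
$$S(s)=\int_0^sa\,dy,\qquad V(s)=\int_0^saa^\top ds'.$$
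Cut $[0,T]$ into consecutive blocks. A block ends at time $T$, or as soon as its increments satisfy $\|\delta S\|=1$ or $\operatorname{tr}\delta V=1$. By continuity there are finitely many blocks, and each has $\|\delta S\|\le1$ and $\operatorname{tr}\delta V\le1$.

Condition on the previous blocks. By Girsanov's theorem, the law of the next block under $P_w$ has density $e^\Lambda$ with respect to its law under $P_0$, where
$$\Lambda=\langle\delta S,w\rangle-\tfrac12w^\top\delta V\,w .$$
Propose a block from $P_0$, which needs no pulls. Let $Z_1$ be a coin for $\langle\delta S,w\rangle$. Draw a vector $e$ from an orthonormal eigenbasis of $\delta V$, with probability proportional to its eigenvalue (arbitrarily if $\delta V=0$). Let $Z_2$ be the product of two independent coins for $\sqrt{\operatorname{tr}\delta V}\,\langle e,w\rangle$, so that $\mathbb EZ_2=w^\top\delta Vw$. Then
$$U=\tfrac12+\tfrac13Z_1-\tfrac16Z_2\in[0,1],\qquad\mathbb EU=\tfrac12+\tfrac13\Lambda .$$

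Draw a $\mathrm{Poisson}(3)$ number of independent copies of $U$, and accept the block with probability equal to their product. Given the proposal, the acceptance probability is $\exp(3\mathbb EU-3)=e^{\Lambda-3/2}$. Repeat until acceptance. The accepted block has exactly its law under $P_w$. Each trial succeeds with probability $e^{-3/2}$ and uses 9 coins on average, so a block costs $9e^{3/2}<41$ coins on average.

It remains to count blocks under $P_w$. Write $\delta S=\delta Vw+\delta L$, where $L=\int a\,dB$. Since $\|\delta Vw\|\le\operatorname{tr}\delta V\le1$, every block but the last satisfies
$$1\le2\operatorname{tr}\delta V+2\|\delta L\|^2 .$$
Sum over blocks and use the Itô isometry. The expected number of blocks is at most $1+4\,\mathbb E\operatorname{tr}V(T)=1+4\,\mathbb E\sum_t\|a_t\|^2$. ∎

### A.3 Moving the Anchor

Let $Q$ be the joint law of $(\rho,H_n)$ when $\rho\sim\mathcal N(1,1/m)$ and $\pi$ is run on $\rho\theta$. For $m\le T\le n$ put
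$$J_T=\sum_{t\le T}(A_t-\bar A_T)(A_t-\bar A_T)^\top,\qquad b_T=\sum_{t\le T}Y_t(A_t-\bar A_T),\qquad s_T=\frac{m+\|b_T\|+\operatorname{tr}J_T}T .$$

**Lemma A.3.** *Suppose $|\bar Y_T|\le2\kappa$ and $\langle\bar A_T,\theta\rangle\ge c_0$. The sampler can draw exactly from the $Q$-law of $\rho\langle\bar A_T,\theta\rangle$ given $H_T$, using at most $C(1+Ts_T^2)$ pulls in expectation.*

*Proof.* Drop the subscript $T$, and write $y=\bar Y_T$ and $p=\langle\bar A_T,\theta\rangle$. Since $\operatorname{tr}J\le T$,
$$\chi:=p^2+\frac{m+\theta^\top J\theta}T\in[c_0^2,\,1+2\kappa^2].$$
The policy's kernels do not depend on $\rho$. So, given $H_T$, the variable $\rho$ is Gaussian with precision $m+\sum_t\langle A_t,\theta\rangle^2=T\chi$ and mean $(m+Typ+\langle b,\theta\rangle)/(T\chi)$. Hence $\rho p\sim\mathcal N(y+s\phi,\ v/T)$, where
$$\phi=\frac{p(m+\langle b,\theta\rangle)-y(m+\theta^\top J\theta)}{sT\chi},\qquad v=\frac{p^2}\chi .$$
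Each of $m$, $\|b\|$ and $\operatorname{tr}J$ is at most $sT$, so $\phi$ and $v$ are accessible by Lemma A.1. Also $v\in[2v_0,1]$, where $v_0=c_0^2/(2+4\kappa^2)$. It suffices to output $y+T^{-1/2}(\sqrt{v_0}\,\xi_1+\xi_2)$ for independent
$$\xi_1\sim\mathcal N\big(s\phi\sqrt{T/v_0},\,1\big),\qquad\xi_2\sim\mathcal N(0,\,v-v_0).$$

The variable $\xi_1$ is one measurement of the accessible scalar $\phi$. Lemma A.2 produces it with $C(1+Ts^2)$ pulls in expectation.

For $\xi_2$, the number $\lambda=(v-v_0)^{-1}-\frac12\in[\frac12,1/v_0]$ is accessible. Propose $g\sim\mathcal N(0,2)$. Draw a $\mathrm{Poisson}(g^2/v_0)$ number of $\mathrm{Ber}(v_0\lambda/2)$ variables, and accept if all are zero. This has probability $e^{-\lambda g^2/2}$, so an accepted $g$ has the law of $\xi_2$. Each trial succeeds with probability $(1+2\lambda)^{-1/2}\ge\sqrt{v_0/2}$ and uses at most $C$ pulls in expectation. ∎

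### A.4 Proof of Theorem 2.2

Let $m$ be as in Algorithm 1, with $C_1$ large. If $m\ge n$, take $\mu=\delta_1$ and apply Lemma A.2 with $w=\theta$ and $a_t=A_t$. So assume $m<n$, and let $\mu$ be $\mathcal N(1,1/m)$ conditioned on $[1-\tau,1+\tau]$. The *checkpoints* are the times $T=2^jm<n$, $j\ge0$. A checkpoint *passes* if $1/(4\kappa)\le\bar Y_T\le2\kappa$.

**An idealized sampler.** We first analyze a version of Algorithm 1 that moves the anchor only when the checkpoint passes and $\langle\bar A_T,\theta\rangle\ge c_0$. Then $w$ is always accessible, and Lemma A.3 always applies. The number $\langle z,w\rangle$ is known: it is 0 before the first move and 1 afterwards. As in (2), Lemma A.2 with $a_t=\alpha(A_t-z)$ therefore extends the history exactly under $\alpha w$.

Define the current multiplier $\rho$ by $\alpha w=\rho\theta$, and note that $|\alpha|\le\kappa|\rho|$. We claim that after every step, the current multiplier and the history so far have their joint law under $Q$. This holds at the start, and extending the history under $\rho\theta$ preserves it. The decision to move depends only on $H_T$, since $\theta$ is fixed. A move redraws $\rho$ from its law given $H_T$, so it also preserves the claim.

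In particular, the output has exactly the $Q$-law of $H_n$. The anchor $z_T$ used after checkpoint $T$ is a function of $H_T$. So the expected number of pulls in each step can be bounded under $Q$, and the bounds can be added. There are at most $C\log n\le Cm$ steps, which gives
$$\mathbb EN\le Cm+C\,\mathbb E_Q\Big[\rho^2\sum_T\ \sum_{T<t\le\min(2T,n)}\|A_t-z_T\|^2\Big]+C\sum_T\mathbb E_Q[Ts_T^2]. \tag{4}$$

**A good event.** Under $Q$, the variables $\eta_t=Y_t-\rho\langle A_t,\theta\rangle$ are independent standard Gaussians. Let $G$ be the event that $|\rho-1|\le\tau$ and $|\bar\eta_T|\le1/(8\kappa)$ at every checkpoint. For large $C_1$,
$$Q(G^c)\le2e^{-m\tau^2/2}+2ne^{-m/(128\kappa^2)}\le n^{-5}.$$
By Cauchy–Schwarz,
$$n\,\mathbb E_Q[(1+\rho^2)\mathbf 1_{G^c}]\le C. \tag{5}$$

On $G$ we have $\rho\in[\frac12,\frac32]$ and $\bar Y_T\le2\kappa$. If $T$ passes, then $\rho\langle\bar A_T,\theta\rangle\ge1/(8\kappa)$. Hence $\langle\bar A_T,\theta\rangle\ge c_0$ and $z_T=\bar A_T$. If $T$ does not pass, then $\langle\bar A_T,\theta\rangle<3/(4\kappa)$. Since $h(\theta)\ge1/\kappa$, this gives $\|\bar A_T-x^*\|\ge1/(4\kappa^2)$, whereas $\|z_T-x^*\|\le2$. In both cases
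$$\|z_T-x^*\|\le8\kappa^2\|\bar A_T-x^*\|. \tag{6}$$

**The cost of extending the history.** Let $e_t=\|A_t-x^*\|$ for $t\le n$ and $e_t=0$ for $t>n$. Put $D=\sum_te_t^2$. For $T\le t<2T$ we have $\bar e_t\ge\bar e_T/2$. Hardy's inequality $\sum_t\bar e_t^{\,2}\le4\sum_te_t^2$ then gives
$$\sum_TT\|\bar A_T-x^*\|^2\le\sum_TT\bar e_T^{\,2}\le4\sum_t\bar e_t^{\,2}\le16D .$$
By (6), the double sum in (4) is at most $CD$ on $G$. It is always at most $4n$. By (5), the second term of (4) is at most $C(1+\mathbb E_Q[D\mathbf 1_G])$.

**The cost of moving the anchor.** We have
$$b_T=\rho J_T\theta+\sum_{t\le T}\eta_tA_t-\bar A_T\sum_{t\le T}\eta_t .$$
Each of the last two terms has expected squared norm at most $T$. Hence
$$\mathbb E_Q[Ts_T^2]\le C\Big(1+\frac{m^2}T+\mathbb E_Q\frac{(1+\rho^2)(\operatorname{tr}J_T)^2}T\Big).$$
The mean minimizes the sum of squared distances, so $\operatorname{tr}J_T\le\min(T,D)$. Since the checkpoints double, $\sum_T\min(T,D)^2/T\le4D$ and $\sum_Tm^2/T\le2m$. By (5), the third term of (4) is at most $C(m+\mathbb E_Q[D\mathbf 1_G])$.

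Finally, $\mathbb E_Q[D\mathbf 1_G]\le\int D_n(\rho\theta)\,\mu(d\rho)$. This proves (ii) for the idealized sampler. It also gives $\mathbb EN\le C_2n$ for a constant $C_2$.

**Finishing the proof.** The actual sampler runs Algorithm 1, but aborts with an arbitrary output if it would exceed $4C_2n^3$ pulls. We add a dummy pull to each coin and each rejection trial, which ensures termination and changes only the constants.

Drive both samplers with the same randomness. Before any abort, they agree unless some checkpoint passes while $\langle\bar A_T,\theta\rangle<c_0$. This event is determined by the idealized output, and under $Q$ it is contained in $G^c$. So it has probability at most $n^{-5}$, and it adds at most $4C_2n^{-2}$ to $\mathbb EN$. This proves (ii).

By Markov's inequality, the idealized sampler exceeds the cap with probability at most $n^{-2}/4$. Replacing $\mathcal N(1,1/m)$ by $\mu$ changes the law of the history by at most $n^{-5}$. The total variation error is therefore at most $n^{-2}/4+2n^{-5}\le n^{-2}$, which proves (i). Rewards enter only through Lemma A.1(c), which uses only their signs. ∎

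### A.5 Proof of Theorem 2.3

For (a), output a uniformly random action of the simulated history. Regret under $\rho\theta$ is the expectation of $\rho\sum_t\Delta_\theta(A_t)$, and $\rho\ge1/2$. Hence $D_n(\rho\theta)\le2R_n(\rho\theta)/\gamma(\theta)$. Both bounds now follow from Theorem 2.2 and $\Delta_\theta\le2\kappa$. For (b), the first $\min(N,n)$ rounds cost at most $2\kappa N$, and the rest cost at most $n\Delta_\theta(\hat x)$. ∎

## B GENERAL ACTION SPACES AND PRIORS: PROOFS OF RESULTS

*Proof of Proposition 3.1.* The function $h$ is convex and Lipschitz. By Lemma D.2, for almost every $\theta$ there is $L>0$ such that $h(\theta+v)\le h(\theta)+\langle x^*,v\rangle+L\|v\|^2$ for all $v$. (For large $v$, use the Lipschitz bound.) Since $\langle x,\theta+v\rangle\le h(\theta+v)$, taking $v=(x-x^*)/(2L)$ gives $\Delta_\theta(x)\ge\|x-x^*\|^2/(4L)$. ∎

*Proof of Proposition 3.2.* (a) Jensen's inequality gives
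$$\frac1n\int D_n(\rho\theta)\,\mu(d\rho)\le\Big(\frac{2\bar R_n(\theta)}{\gamma n}\Big)^{2/q}.$$
Apply Theorem 2.2. The accuracy bound did not use curvature.

(b) The suboptimalities of any arm at the two parameters sum to at least $2(1+\delta^{q'})^{1/q'}-2\ge2\delta^{q'}/3$. So one of them is at least $\delta^{q'}/3$. By Lemma D.3, the two expected suboptimalities sum to at least $\frac16\delta^{q'}\exp(-2\delta^2\mathbb E_{(1,\delta)}N)$. By assumption they sum to at most $\delta^{q'}/12$. Hence $2\delta^2\mathbb E_{(1,\delta)}N\ge\log2$. ∎

*Proof of Corollary 4.1.* The lower bounds follow from Theorem 2.3(b), and the minimax upper bound from Theorem 2.3(a). For the Bayes upper bound, integrate (3) over the level sets of $R_n$, using $R_n(\rho\theta)\le3\kappa n$. This gives $\int\bar R_n\,d\nu\le4\int R_n\,d\nu+3\kappa$. ∎

*The example after Corollary 4.1.* Write the density as $f=e^{-g}/Z$, where $1/g(r)=(r-1)(2-r)$. Put $\ell=\log(n/Z)$ and $\tau=1/(8\ell^2)$. The set $\{g>\ell\}$ has probability at most $1/n$. Suppose $g(r)\le\ell$ and $|\rho-1|\le\tau$. Since $1/g$ is 1-Lipschitz on $[1,2]$, we get $\rho r\in(1,2)$, $g(\rho r)\le2\ell$ and $|g(\rho r)-g(r)|\le4\ell^2\tau=1/2$. Hence $f(r)/\rho\le4f(\rho r)$. Conditioning on $u$ gives (3).

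## C MODEL SELECTION (PROOF OF THEOREM 4.2)

Here $\kappa=2$, and $\gamma\ge1/4$ on $\Omega$. For $\theta,\theta'\in\Omega$ we have $\|u_{\theta'}-u_\theta\|\le4\|\theta'-\theta\|$. For $V\succeq0$ and $\ell>0$, define $V^{[\ell]}=V(I+\ell^2V)^{-1}$. Its eigenvalues are at most $\min(\lambda_i(V),\ell^{-2})$, and diagonalizing $V$ shows that
$$\|v\|_{V^{[\ell]}}^2=\min_z\big\{\|v+z\|_V^2+\|z\|^2/\ell^2\big\}. \tag{7}$$

**Necessity.** Assume $\mathrm A(K)$. Condition $\mathrm M(K)$ is immediate. Fix $\theta\in\Omega$, let $\bar G_n=\mathbb E_\theta\sum_tA_tA_t^\top$, and take $V=\bar G_n^{[\ell]}$ with $\ell=n^{-1/4}$. The eigenvalues of $\bar G_n$ other than the largest sum to at most $\operatorname{tr}\bar G_n-u_\theta^\top\bar G_nu_\theta\le D_n(\theta)$. Hence
$$\operatorname{tr}V\le\sqrt n+4R_n(\theta)\le5Kn\varepsilon(\theta)^2 .$$

Let $\theta'\in\Omega$ satisfy $\|\theta'-\theta\|_V<1$. We must show that $\|u_{\theta'}-u_\theta\|<17K(\varepsilon(\theta)+\varepsilon(\theta'))$. This is trivial if $\varepsilon(\theta')\ge1/8$, so assume otherwise. By (7) there is $\theta''$ with $\|\theta''-\theta'\|<n^{-1/4}$ and $\|\theta''-\theta\|_{\bar G_n}<1$. Then $\varepsilon(\theta'')\le2\varepsilon(\theta')<1/4$, so $\theta''\in\Omega$.

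By Lemma D.3 and Pinsker's inequality, $P^\pi_\theta$ and $P^\pi_{\theta''}$ are within $1/2$ in total variation. Integrating against their common part gives
$$\tfrac14\|u_\theta-u_{\theta''}\|^2\le\mathbb E_\theta\|\bar A_n-u_\theta\|^2+\mathbb E_{\theta''}\|\bar A_n-u_{\theta''}\|^2\le4K\varepsilon(\theta)^2+16K\varepsilon(\theta')^2 .$$
Since $\|u_{\theta''}-u_{\theta'}\|\le4\varepsilon(\theta')$, we get $\|u_{\theta'}-u_\theta\|\le12\sqrt K(\varepsilon(\theta)+\varepsilon(\theta'))$, as required.

**Sufficiency.** Assume $\mathrm M(K)$ and $\mathrm D(K)$. Go through the levels $\epsilon=2^jn^{-1/4}<1/4$, $j\ge0$, in increasing order, performing the two steps below. If no level leads to a commitment, commit to an arbitrary arm. Call a level *adequate* if $\varepsilon(\theta)\le\epsilon/2$.

*Estimation.* Apply Theorem 2.3(a), with $\tau=\epsilon/4$, to the policy that $\mathrm M(K)$ provides for $\epsilon$. At an adequate level, $|\rho-1|\le\tau$ implies $\varepsilon(\rho\theta)\le\epsilon$, and hence $\rho\theta\in\Omega$. So $\bar R_n(\theta)\le Kn\epsilon^2$. Using $\epsilon^{-2}\le n\epsilon^2$, we obtain
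$$\mathbb EN\le CKn\epsilon^2\log n,\qquad\mathbb E\|\hat x-u_\theta\|^2\le CK\epsilon^2 .$$
At every level, stop the sampler with an arbitrary output after eight times this bound on $\mathbb EN$. Then pull $\hat x$ a further $\lceil\epsilon^{-2}\rceil$ times, and let $\hat\theta$ be $\hat x$ times the average reward. At an adequate level, Markov's inequality gives $\|\hat\theta-\theta\|\le r:=C\sqrt K\epsilon$ with probability at least $3/4$.

Repeat this $C\log n$ times. Choose $\vartheta\in\Omega$ with $\varepsilon(\vartheta)\le\epsilon$ that lies within $r$ of more than half of the estimates. If there is none, go to the next level. At an adequate level, $\theta$ itself qualifies with probability at least $1-n^{-3}$. In that case any qualifying $\vartheta$ has $\|\vartheta-\theta\|\le2r$.

*Verification.* Take $V$ from $\mathrm D(K)$ at $\vartheta$, and put $W=V^{[\ell]}$ with $\ell=64r$. Draw $g\sim\mathcal N(0,W)$ and pull $g/\|g\|$ exactly $\lceil1024\operatorname{tr}W\rceil$ times. With $\bar Y$ the average reward, set
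$$Z=\|g\|\bar Y-\langle g,\vartheta\rangle=\langle g,\theta-\vartheta\rangle+\zeta ,$$
where $Z=0$ if $g=0$. The first term on the right has law $\mathcal N(0,\|\theta-\vartheta\|_W^2)$, and $\mathbb P(|\zeta|>1/8)\le1/16$. Therefore:

- if $\|\theta-\vartheta\|_W\le1/32$, then $\mathbb P(|Z|\le1/4)\ge7/8$;
- if $\|\theta-\vartheta\|_W\ge1$, then $\mathbb P(|Z|\le1/4)\le\frac{3/4}{\sqrt{2\pi}}+\frac1{16}<3/8$.

Repeat $C\log n$ times, and commit to $u_\vartheta$ if $|Z|\le1/4$ in a majority of the repetitions. In either of the two cases, the decision errs with probability at most $n^{-3}$.

*Regret.* Put $\epsilon_0=\varepsilon(\theta)$. Regret is always at most $4n$, so we may assume $\epsilon_0\le1/16$. For the same reason we may discard the event that some step above errs, which has probability at most $1/n$.

The first adequate level has $\epsilon<4\epsilon_0$. There $\|\theta-\vartheta\|_W\le2r/\ell=1/32$, so we commit at that level or earlier. Level $\epsilon$ uses at most $CKn\epsilon^2\log^2n$ pulls. Summing over levels, exploration costs at most $CKn\epsilon_0^2\log^2n$.

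At the level where we commit, $\|\theta-\vartheta\|_W<1$. By (7) there is $\theta'$ with $\|\theta'-\theta\|<\ell$ and $\|\theta'-\vartheta\|_V<1$. It satisfies $\varepsilon(\theta')\le\epsilon_0+\ell\le C\sqrt K\epsilon_0$. If $\theta'\notin\Omega$, then $\varepsilon(\theta')\ge1/4$, so $\|u_\vartheta-u_\theta\|\le2\le C\sqrt K\epsilon_0$. If $\theta'\in\Omega$, then $\mathrm D(K)$ gives
$$\|u_\vartheta-u_\theta\|\le K(\epsilon+\varepsilon(\theta'))+4\ell\le CK^{3/2}\epsilon_0 .$$
In both cases the committed arm adds at most $CK^3n\epsilon_0^2$ to the regret. ∎

## D TECHNICAL LEMMAS

**Lemma D.1 (Nacu and Peres, 2005, Theorem 2).** *Let $I\subset(0,1)$ be a closed interval and $f:I\to(0,1)$ real analytic. There is an algorithm that turns independent $\mathrm{Ber}(p)$ inputs, for unknown $p\in I$, into a $\mathrm{Ber}(f(p))$ output. The number of inputs it reads has an exponential tail.*

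The expected number of inputs is bounded uniformly on $I$. Indeed, comparing the probabilities of finite input strings shows that an exponential tail at $p$ holds uniformly near $p$, and $I$ is compact.

**Lemma D.2 (Alexandrov).** *A finite convex function on $\mathbb R^d$ has a second-order Taylor expansion at Lebesgue-almost every point.*

**Lemma D.3 (Lattimore and Szepesvári, 2020, Chapters 14–15).** *Let $P$ and $P'$ be the laws of a sampler's transcript and output under $\theta$ and $\theta'$. Then $\mathrm{KL}(P\|P')=\frac12\mathbb E_\theta\sum_{t\le N}\langle A_t,\theta-\theta'\rangle^2$. Moreover, every event $E$ satisfies $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.*
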